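# ONE CHECKPOINT PER ARM: SHORT PROOFS FOR BANDITS WITH IMPROVING PROXIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cheap evaluator that improves with use can sometimes rule out a candidate before any trusted evaluation is bought. The regret bound for the Threshold-Based Adaptive Continuation Companion (TACC) identifies arms for which this happens. We give a short, self-contained proof of that bound. Each arm follows a sequence of fidelities that is fixed before any reward is seen. We mark one query in the sequence of each suboptimal arm and show that, with high probability, the arm is never queried beyond it. One argument covers both fidelities and all arm classes, and it yields a slightly smaller bound with a quarter of the failure probability. We also give a short proof of the accompanying lower bound, with its original constants.

## 1 INTRODUCTION

A learner comparing candidates on a budget often has two sources of feedback, one trusted and expensive, the other cheap and biased. If the bias shrinks with use, it may pay to stay with the cheap source after its statistical error is already small. TACC is an optimistic bandit algorithm that permits a bounded number of such extra queries (Lu et al., 2026; Anonymous, 2027). The main result of Anonymous (2027), Theorem 5.3 there, bounds its regret and shows that two classes of arms incur no logarithmic high-fidelity cost. We call that paper the *source*.

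The source's proof follows the run of the algorithm. It establishes two-sided confidence intervals for every arm at every round (its Lemma B.1), derives a selection condition for each fidelity (Propositions B.5 and B.6), and tracks arms through the continuation window (Proposition B.7). It then bounds the regret of three classes separately.

Most of this can be avoided, because rewards affect only *which arm* is queried. The fidelity of an arm's $j$-th query is known in advance. The cost of an arm is therefore the cost of an initial segment of a fixed list, and it suffices to name one place in the list that the arm will not pass.

**Contributions.**

1. **A fixed schedule for each arm.** The continuation rule amounts to a deterministic switching count $\sigma_k$. The arms that the theorem exempts from high-fidelity confirmation are exactly those whose certification time is at most $\sigma_k$ (Section 5).
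2. **A one-checkpoint proof of the regret bound.** We prove the full theorem while examining each suboptimal arm at one fidelity and one sample size (Appendix B.1).
3. **A direct proof of the lower bound.** One application of Cauchy–Schwarz replaces the divergence computations and censored transcripts of the original argument (Appendix B.2). The upper bound does not depend on this part.

## 2 Related Work

**Multi-fidelity bandits and improving proxies.** Kandasamy et al. (2016) introduced the minimum of fidelity-specific upper bounds, the switching threshold $\gamma$, and the classification of arms by low-fidelity gaps of size $2\gamma$. Lu et al. (2026) give an earlier form of TACC and its bound, with a warm start and an execution-dependent class of intermediate arms. Their proof outline follows the route described above. They observe that the continuation gain depends only on the low-fidelity count, and the source defines its classes deterministically. We use this determinism to dispense with the separate analyses of fidelities and classes. The model, the algorithm, the two target theorems and the hard instances are taken from the source.

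**Optimism and change of measure.** Our probabilistic step is the textbook argument for UCB (Auer et al., 2002), in the form given by Lattimore & Szepesvári (2020, proof of Theorem 7.1): control the best arm at all sample sizes and a competitor at just one. Krishnamurthy (2025) gives a general template for such analyses, without fidelity selection. Our contribution is the reduction that lets a single use of this argument cover TACC. In the lower bound, changing measure on the event that an arm is seldom sampled goes back to Lai & Robbins (1985). Combining Cauchy–Schwarz with the second moment of a likelihood ratio is also classical (Chapman & Robbins, 1951; Brown & Low, 1996). Our proofs invoke no result from these works.

## 3 Problem Setup

There are $K$ arms and two fidelities $L,H$, with costs $0<\lambda^{(L)}<\lambda^{(H)}$. A budget $\Lambda>0$ allows at most $T:=\lceil\Lambda/\lambda^{(L)}\rceil$ queries. Every high-fidelity observation of arm $k$ has mean $\mu_k^{(H)}$, and its $j$-th low-fidelity observation has mean $\mu_k^{(L)}(j)$. The noise $\xi_t$ in round $t$ satisfies

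$$\mathbb E\big[e^{\theta\xi_t}\mid\text{the past and the arm and fidelity chosen in round }t\big]\le e^{\theta^2/2}\qquad(\theta\in\mathbb R).\tag{1}$$

Let $k^\star$ be the unique arm with the largest high-fidelity mean $\mu^\star$, and put $\Delta_k:=\mu^\star-\mu_k^{(H)}$. If $W_k$ is the total cost spent on arm $k$, the cost-weighted pseudo-regret is

$$R(\Lambda)=\sum_{k\ne k^\star}\Delta_kW_k.$$

**Assumption 3.1 (Mismatch certificate).** *The learner is given nondecreasing functions $U_k\ge0$ with*

$$\sum_{j=1}^n\big|\mu_k^{(L)}(j)-\mu_k^{(H)}\big|\le U_k(n),\qquad B_k(n):=\sup_{s\ge n}\frac{U_k(s)}{s}<\infty\qquad(n\ge1).$$

For every arm, including $k^\star$, define the effective gaps

$$\Delta_k^{(L)}(n):=\mu^\star-\frac1n\sum_{j=1}^n\mu_k^{(L)}(j)-B_k(n),\qquad\Delta_k^{(H)}(n):=\Delta_k.$$

The average in this formula is within $U_k(n)/n\le B_k(n)$ of $\mu_k^{(H)}$. In particular,

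$$\Delta_{k^\star}^{(m)}(n)\le0\qquad(m\in\{L,H\},\ n\ge1).\tag{2}$$

## 4 Algorithm

TACC has parameters $\delta,\eta\in(0,1)$, a threshold $\gamma>0$ and an integer cap $S_0\ge0$.

### 4.1 Confidence bounds

Put $\ell:=2\log(4KT/\delta)$ and $G(n):=\sqrt{\ell/n}$, with $G(0):=\infty$. After $n$ observations of arm $k$ at fidelity $m$, the bound $\mathrm{UCB}_k^{(m)}(n)$ is their empirical mean plus $G(n)$, plus a further $B_k(n)$ if $m=L$. It equals $+\infty$ when $n=0$. Writing $Z_k^{(m)}(n)$ for the average noise in these observations, we have, for $n\ge1$ and either fidelity,

$$\mathrm{UCB}_k^{(m)}(n)-\mu^\star=Z_k^{(m)}(n)+G(n)-\Delta_k^{(m)}(n).\tag{3}$$

### 4.2 Arm and fidelity selection

The *index* of an arm is the smaller of its two current upper bounds. It changes only when that arm is queried.

**Algorithm 1 (TACC).** Start with no observations and with counters $A_k=0$. Repeat the following steps.

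1. Choose an arm $k$ of largest index. Let $n$ be its number of low-fidelity observations.
2. Choose the fidelity $m$:
   - if $G(n)\ge\gamma$, take $m=L$;
   - otherwise, if $B_k(n)-B_k(n+s)\ge2\eta\gamma$ for some $1\le s\le S_0-A_k$, take $m=L$ and increase $A_k$ by one;
   - otherwise, take $m=H$.
3. Stop if the remaining budget is less than $\lambda^{(m)}$. Otherwise query arm $k$ at fidelity $m$.

## 5 Theoretical Results

Let $N:=\min\{n\ge1:G(n)<\gamma\}$. For $k\ne k^\star$, put

$$\tau_k:=\inf\{n\ge1:\Delta_k^{(L)}(n)\ge2\gamma\},\qquad h_k:=\lceil4\ell/\Delta_k^2\rceil,$$

with $\inf\emptyset=\infty$. Say that a count $n\ge N$ *passes* for arm $k$ if

$$B_k(n)-B_k(n+s)\ge2\eta\gamma\quad\text{for some }1\le s\le N+S_0-n.$$

The source's bound involves three classes of suboptimal arms:

- $\mathcal A$ consists of the arms with $\tau_k\le N$.
- $\mathcal C^{\mathrm d}$ consists of the arms with $N<\tau_k\le N+S_0$ for which all of $N,\dots,\tau_k-1$ pass.
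- $\mathcal H$ consists of the remaining suboptimal arms.

For every arm, let $\sigma_k$ be the least $n\ge N$ that does not pass. No $s$ is available at $n=N+S_0$, so $N\le\sigma_k\le N+S_0$. Comparing definitions gives

$$\mathcal A\cup\mathcal C^{\mathrm d}=\{k\ne k^\star:\tau_k\le\sigma_k\}.\tag{4}$$

**Assumption 5.1 (Local stability).** *For $k\ne k^\star$, we have $\Delta_k^{(L)}(n)\ge2\gamma$ whenever $\tau_k\le n\le N+S_0$.*

**Theorem 5.2 (Regret of TACC).** *Under Assumptions 3.1 and 5.1, with probability at least $1-\delta/4$,*

$$R(\Lambda)\le\sum_{k\in\mathcal A\cup\mathcal C^{\mathrm d}}\Delta_k\,\lambda^{(L)}\max\{N,\tau_k\}+\sum_{k\in\mathcal H}\Delta_k\big[\lambda^{(L)}\sigma_k+\lambda^{(H)}h_k\big].\tag{5}$$

*In particular, Theorem 5.3 of the source holds: with probability at least $1-\delta$,*

$$\begin{aligned}R(\Lambda)\le{}&\sum_{k\in\mathcal A}\Delta_k\big[\lambda^{(L)}(N+1)+\lambda^{(H)}\big]+\sum_{k\in\mathcal C^{\mathrm d}}\Delta_k\big[\lambda^{(L)}(N+S_0+1)+\lambda^{(H)}\big]\\&+\sum_{k\in\mathcal H}\Delta_k\big[\lambda^{(L)}(N+S_0+1)+\lambda^{(H)}(1+h_k)\big].\end{aligned}\tag{6}$$

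Appendix B.1 contains the proof.

*Remark 5.3 (What the proof uses).* Validity of the certificate enters only through (2), a one-sided statement about the optimal arm. Stability is used only for arms in $\mathcal A$, and only at $n=N$. No relation between $S_0$ and the costs is needed.

**Lower bound.** Fix $K\ge2$, certificates $U=(U_k)$, and numbers $0<\Delta_k\le1/4$ for $2\le k\le K$. Define

$$M_k:=\sup\{n\in\mathbb N_0:\Delta_ks\le U_k(s)\text{ for all }1\le s\le n\},$$

$$\Xi:=\lambda^{(H)}\sum_{k=2}^K\frac1{\Delta_k},\qquad z:=\frac{\Lambda\min_{k\ge2}\Delta_k}{\Xi},\qquad q_k:=\frac{\log z}{\Delta_k^2},$$

$$\Psi_k:=\min\big\{\lambda^{(L)}\max\{M_k+1,q_k\},\ \lambda^{(H)}q_k\big\}.$$

**Theorem 5.4 (Theorem 5.6 of the source).** *There are instances $\nu_0,\nu_2,\dots,\nu_K$ with independent standard Gaussian noise and common certificate $U$ that have the following properties. The gaps of $\nu_0$ are the $\Delta_k$, and $\nu_0$ and $\nu_k$ give the same law to the first $M_k$ low-fidelity observations of arm $k$. If $z\ge16$, every policy that almost surely spends between $\Lambda-\lambda^{(H)}$ and $\Lambda$ on each of these instances satisfies*

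$$\max_{\nu\in\{\nu_0,\nu_2,\dots,\nu_K\}}\mathbb E_\nu[R(\Lambda)]\ge\frac1{16}\sum_{k=2}^K\Delta_k\Psi_k.\tag{7}$$

Appendix B.2 contains the proof.

## 6 Conclusion

TACC interleaves $K$ fixed lists of queries, and its regret bound is the gap-weighted cost of following each suboptimal arm's list to one checkpoint. The lower bound likewise needs only one spending threshold per arm. The upper-bound reduction relies on the certificate being fixed in advance. If it were learned online, the lists would depend on the data and a further argument would be needed.

## A NOTATION

| Here | In the source | Meaning |
|---|---|---|
| $T,\ \ell,\ G(n)$ | $T_\Lambda,\ \ell_\Lambda(\delta),\ G_\Lambda(n,\delta)$ | Horizon, log factor, radius |
| $N,\ \tau_k$ | $N_\gamma(\delta),\ \tau_k(\gamma)$ | Threshold count, certification time |
| $\mathcal A,\ \mathcal C^{\mathrm d},\ \mathcal H$ | $\mathcal A_\gamma(\delta),\ \mathcal C^{\mathrm d}_\gamma(\delta),\ \mathcal H_\gamma(\delta)$ | Arm classes |
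| $\sigma_k$ | none | Count at which arm $k$ switches fidelity |
| $z,\ \Xi$ | $z_\Lambda,\ \Xi_\Delta$ | Lower-bound scales |

## B PROOF DETAILS

Let $S$ be a set of rounds of the run, where membership of round $t$ is decided by the past and the arm and fidelity chosen in that round. Applying (1) successively to the at most $T$ rounds gives, for each fixed $\theta$,

$$\mathbb E\exp\Big(\sum_{t\in S}\big(\theta\xi_t-\theta^2/2\big)\Big)\le1.\tag{8}$$

Fix $(k,m,n)$ and a sign $\pm$. Take $\theta=\pm G(n)$, and let $S$ consist of the first $n$ queries of arm $k$ at fidelity $m$, or all of them if there are fewer. If all $n$ are made and $\pm Z_k^{(m)}(n)\ge G(n)$, the exponent in (8) is at least $nG(n)^2/2=\ell/2$. Markov's inequality gives the usual tail bound

$$\Pr\big(\text{these $n$ queries are made and }\pm Z_k^{(m)}(n)\ge G(n)\big)\le e^{-\ell/2}=\frac{\delta}{4KT}.\tag{9}$$

### B.1 Upper-bound proof

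*Proof of Theorem 5.2.*

**The schedule.** Suppose arm $k$ is selected with low-fidelity count $n$. If $n<N$, the algorithm chooses $L$. If $n\ge N$, then $A_k=n-N$, so it chooses $L$ exactly when $n$ passes. A high-fidelity query leaves $n$ unchanged. Hence, whatever the rewards, the fidelities used on arm $k$ form an initial segment of the fixed *schedule*

$$\underbrace{L,\dots,L}_{\sigma_k},H,H,H,\dots$$

**The checkpoint.** For $k\ne k^\star$, define its *checkpoint* to be its $c_k$-th query at fidelity $f_k$, where

$$(f_k,c_k):=\begin{cases}(L,\ \max\{N,\tau_k\})&\text{if }\tau_k\le\sigma_k,\\(H,\ h_k)&\text{otherwise.}\end{cases}$$

This query belongs to the schedule. By (4), the cost of the schedule up to and including it is the coefficient of $\Delta_k$ in (5). So (5) holds provided no arm is queried after its checkpoint.

The checkpoint satisfies

$$\Delta_k^{(f_k)}(c_k)\ge2G(c_k).\tag{10}$$

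For $f_k=H$, this follows from $h_k\ge4\ell/\Delta_k^2$. For $f_k=L$, the left side is at least $2\gamma$, by the definition of $\tau_k$ if $\tau_k\ge N$ and by Assumption 5.1 otherwise. The right side is less than $2\gamma$ because $c_k\ge N$.

**No arm passes its checkpoint.** Apply (9) with the minus sign at the first $T$ places in the schedule of $k^\star$, and with the plus sign at the $K-1$ checkpoints. These are $T+K-1\le KT$ events, so with probability at least $1-\delta/4$ none occurs.

In that case, (2) and (3) show that the index of $k^\star$ exceeds $\mu^\star$ throughout the run. If a suboptimal arm $k$ completes its checkpoint query, (3) and (10) show that its index is then at most

$$\mathrm{UCB}_k^{(f_k)}(c_k)<\mu^\star+2G(c_k)-\Delta_k^{(f_k)}(c_k)\le\mu^\star.$$

Its index cannot change until it is queried, so it is never selected again. This proves (5).

Finally, (5) implies (6) term by term, since $\max\{N,\tau_k\}$ equals $N$ on $\mathcal A$ and is at most $N+S_0$ on $\mathcal C^{\mathrm d}$, and $\sigma_k\le N+S_0$. ∎

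*Remark B.1 (Warm start).* Suppose each arm is first queried once at each fidelity, within the budget, as in Lu et al. (2026). This moves one $H$ to the opening of each schedule. Since $c_k\ge1$, the forced queries do not take the count at fidelity $f_k$ beyond $c_k$, and the same argument applies. The cost bound increases by $\lambda^{(H)}$ for arms outside $\mathcal H$ and is otherwise unchanged, so (6) still holds.

### B.2 Lower-bound proof

*Proof of Theorem 5.4.*

**The instances.** We use the source's family. In $\nu_0$, all observations of arm 1 have mean $1/2$. For $k\ge2$, the first $M_k$ low-fidelity observations of arm $k$ have mean $1/2$. Its other observations, at either fidelity, are called *revealing* and have mean $1/2-\Delta_k$. The instance $\nu_k$ differs only in that the revealing observations of arm $k$ have mean $1/2+\Delta_k$.

In every instance, arm 1 has no mismatch and arm $k\ge2$ has cumulative mismatch $\Delta_k\min\{n,M_k\}$. This is at most $U_k(n)$ by the definition of $M_k$ and the monotonicity of $U_k$.

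Write $P_j,\mathbb E_j$ for probability and expectation under $\nu_j$, and let

$$F_k:=\{W_k\le\Psi_k/8\}.$$

**Change of measure.** Let $J$ be the number of revealing observations of arm $k$. We claim that $J\le q_k/8$ on $F_k$. If the arm has at most $M_k$ low-fidelity queries, then $J\le W_k/\lambda^{(H)}\le q_k/8$. Otherwise,

$$M_k+1\le W_k/\lambda^{(L)}\le\tfrac18\max\{M_k+1,q_k\}.$$

The maximum must then be $q_k$, so $J\le W_k/\lambda^{(L)}\le q_k/8$.

The policy's own probabilities cancel in the likelihood ratio $D=dP_0/dP_k$ of the transcript. Thus

$$D=\prod_t\exp(-2\Delta_k\xi_t-2\Delta_k^2),$$

where $t$ ranges over the revealing observations of arm $k$ and $\xi_t$ is the noise under $\nu_k$. Inequality (8) with $\theta=-4\Delta_k$ says that $\mathbb E_k[D^2e^{-4\Delta_k^2J}]\le1$. On $F_k$ we have $e^{4\Delta_k^2J}\le\sqrt z$. By Cauchy–Schwarz,

$$P_0(F_k)^2=\big(\mathbb E_k[D\mathbf 1_{F_k}]\big)^2\le\mathbb E_k[D^2\mathbf 1_{F_k}]\,P_k(F_k)\le\sqrt z\,P_k(F_k).\tag{11}$$

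**Two cases.** If $P_0(F_k)\le1/2$ for every $k\ge2$, then $\mathbb E_0W_k\ge\Psi_k/16$ for every such $k$, and $\nu_0$ witnesses (7).

Otherwise, (11) gives $P_k(F_k)\ge1/(4\sqrt z)$ for some $k$. The definition of $z$ gives $\Lambda\Delta_k\ge z\Xi\ge z\lambda^{(H)}/\Delta_k$. Since $z\ge16$,

$$\lambda^{(H)}+\frac{\Psi_k}8\le\frac{\lambda^{(H)}}{\Delta_k^2}\Big(1+\frac{\log z}8\Big)\le\frac{\lambda^{(H)}}{\Delta_k^2}\cdot\frac z2\le\frac\Lambda2.$$

On $F_k$, the policy therefore spends at least $\Lambda/2$ on arms other than $k$. Each of them has gap at least $\Delta_k$ under $\nu_k$, so

$$\mathbb E_k[R(\Lambda)]\ge\frac{\Lambda\Delta_k}{8\sqrt z}\ge\frac{\Xi\sqrt z}8\ge\frac{\Xi\log z}8\ge\frac18\sum_{j=2}^K\Delta_j\Psi_j.$$

The last step uses $\Psi_j\le\lambda^{(H)}q_j$. Hence $\nu_k$ witnesses (7). ∎
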